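# Reaching all minimum cost flows with a fixed list of cycles: a superpolynomial lower bound and a subexponential upper bound for unit capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many cycles must be fixed in advance so that all optimal integer flows of a given network can be reached from one another by feasible augmentations. The list may depend on the whole instance. We construct unit capacity networks with $m$ arcs in which every such list has $2^{\Omega(m^{1/3})}$ members, even if arbitrary circulations are allowed in place of cycles. Conversely, we prove that every unit capacity network has such a list with $2^{O(\sqrt m\log^{5/2}m)}$ members, and that one list serves the $K$ best flows for all $K$. The upper bound is an existence result. It extends to general capacities, with the total capacity in place of $m$. It follows from a bound of $2^{O(1+m\log^4 m/L)}$ on the number of flows in a unit capacity network that no cycle of at most $L$ arcs improves, when ties in the cost are broken lexicographically. This last exponent is optimal up to the logarithmic factors.

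## 1 Introduction

Consider a directed network with $n$ nodes and $m$ arcs, integer capacities and balances, and a linear cost. Any two feasible integer flows differ by a sum of cycles, and algorithms that search for alternative solutions move between flows by augmenting along cycles. Hamacher [8] finds the $K$ best flows in this way. Könen, Schmidt and Spisla [11] improve his algorithm and list all minimum cost flows, searching a residual graph for a new cycle at every step.

The paper [11] also writes every optimal flow as a tree solution plus a combination of the at most $m-n+1$ cycles induced by the tree. It closes by proposing to explore these combinations in a structured way. The obstacle is that adding one induced cycle at a time may violate a capacity. One may hope to repair this by enlarging the list, which leads to the following question.

*Given a network, how many cycles have to be fixed in advance so that all optimal flows, or the $K$ best flows, are connected by feasible augmentations along these cycles?*

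The same objects occur in two other fields. In statistics, the method of Diaconis and Sturmfels [5] walks through the contingency tables with given margins by means of a fixed set of moves, called a *Markov basis*. Two-way tables with structural zeros or cell bounds are integer flows. In integer programming, a *test set* contains an improving move for every non-optimal solution [7].

These sets are classically required to work for all right-hand sides at once. For tables with structural zeros, one then needs every chordless cycle of the underlying bipartite graph [2], and there can be $2^{\Omega(m)}$ of them. Since an application has only one right-hand side, smaller sets adapted to the data have been studied, among them truncated Gröbner bases [15] and Markov subbases [4, 14]. For a single planar network, $O(m)$ cycles connect all flows, because of the lattice structure found by Khuller, Naor and Klein [10], Propp [13] and Felsner [6]. For a single general network, we know of no earlier superpolynomial lower bound and of no earlier subexponential upper bound, even for unit capacities.

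This paper proves both. For every $k\ge2$, we give a network with $3k^3$ arcs of unit capacity in which at least $2^k/3$ moves are needed. Its flows correspond to the perfect matchings of a cubic bipartite graph. The bound therefore also holds for assignment problems and for tables whose margins all equal one.

In the other direction, let $N$ be the total capacity of the network, or twice the total supply in the case of a transportation problem. For every cost, we show that there is a test set of
$$2^{O(\sqrt N\,\log^{3/2}N\,\log(mN))}$$
cycles. In particular, every $n\times n$ assignment problem has a test set of size $2^{O(\sqrt n\log^{5/2}n)}$. The main step is a bound on the number of flows that no cycle of at most $L$ arcs improves. After tie-breaking, its logarithm is at most $1+O(N\log^3N\log(mN)/L)$, whatever the cost.

The exponents $1/3$ and $1/2$ do not match. We also do not give a subexponential algorithm that constructs the test set.

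Section 2 fixes the notation, and Section 3 proves the lower bound. Section 4 counts locally optimal flows. Section 5 derives the upper bound. A routing lemma of a standard type is proved in the appendix.

## 2 Flows, cycles and moves

We refer to [1] for basic facts on network flows. Logarithms are binary unless written $\ln$.

Let $D=(V,A)$ be a directed graph without loops. Parallel arcs are allowed. Each arc $a$ has finite integer bounds $l_a\le u_a$ and a real cost $c_a$, and each node has an integer balance. We write $\mathcal X$ for the set of feasible integer flows and assume $|\mathcal X|\ge2$. The network has *unit capacities* if $l_a=0$ and $u_a=1$ for all $a$.

A *cycle* is a cycle of the underlying undirected multigraph together with a direction of traversal. Its incidence vector $\chi(C)$ is $1$ on forward arcs, $-1$ on backward arcs and $0$ elsewhere. The cycle is *available* at $f\in\mathcal X$ if $f+\chi(C)\in\mathcal X$. Thus the available cycles are the proper residual cycles of [11].

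**Property 2.1 ([1]).** *Every nonzero integer circulation $z$ is a sum of vectors $\chi(C)$, each of which agrees in sign with $z$ on its support. If $f$ and $f+z$ are feasible, then all these cycles are available at $f$.*

**Definition 2.2.** A *move* is a nonzero integer circulation. A set $\mathcal M$ of moves *connects* $\mathcal Y\subseteq\mathcal X$ if any two flows of $\mathcal Y$ are joined by a sequence in $\mathcal Y$ whose consecutive differences lie in $\mathcal M\cup(-\mathcal M)$.

We break ties in the cost lexicographically. Formally, we use the *perturbed cost*
$$\hat c=c+(\varepsilon,\varepsilon^2,\dots,\varepsilon^m).$$
We choose $\varepsilon>0$ so small that, for integer vectors $z$ with entries bounded in absolute value by $\max_a(u_a-l_a)$, the following hold: $z\ne0$ implies $\hat c(z)\ne0$, and $c(z)<0$ implies $\hat c(z)<0$.

The $K$ best flows are the first $K$ in the order given by $\hat c$. The minimum cost flows for $c$ form an initial segment of this order. A cycle *improves* $f$ if it is available at $f$ and has negative perturbed cost.

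**Definition 2.3.** A set of cycles is a *test set* if every flow except the best one is improved by one of its members. A flow is *$L$-locally optimal* if no cycle with at most $L$ arcs improves it.

Our upper bounds depend on how much the flow through a node can vary. Put
$$d_v=\max_{f,g\in\mathcal X}\ \frac12\sum_{a\text{ incident with }v}|f_a-g_a|,\qquad d(S)=\sum_{v\in S}d_v .$$
The number $d_v$ is an integer, since $f-g$ is an integer circulation. From now on, $N$ denotes any number with $N\ge d(V)$. Note that $d(V)\ge2$.

**Property 2.4.** *One may take $N=\sum_a(u_a-l_a)$, and hence $N=m$ for unit capacities. In a transportation problem with total supply $s$, with or without arc bounds, one may take $N=2s$.*

The first statement holds because each arc has two ends. For the second, the nonnegative flows on the arcs at $v$ add up to the supply or demand of $v$, so this number bounds $d_v$.

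## 3 A network in which few flows share a cycle

We construct a family of flows indexed by two strings $\sigma,\eta$ of $k$ bits each. The string $\sigma$ selects the routes of $k$ disjoint rings, and $\eta$ selects the rings that carry flow. An available cycle must either follow a ring, which requires knowing $\sigma$, or cross all rings, which requires knowing $\eta$. We verify this with a height function, a device familiar from the planar case [10, 13]. Here the heights are cyclic and depend on $\sigma$.

**Definition 3.1.** Let $k\ge2$. A *cell* is a triple $q=(j,a,b)\in\mathbb Z_k^3$, and $j$ is its *layer*. The cell is *diagonal* if $a=b$. Define
$$s_0(j,a,b)=(j+[a=b+1],\,a,\,b+1),\qquad s_1(j,a,b)=(j+[a+1=b],\,a+1,\,b),$$
where a bracket equals $1$ if its condition holds and $0$ otherwise.

For every cell $q$, the network $D_k$ has two nodes $q^-,q^+$ and three arcs:

- the *inner arc* $(q^-,q^+)$;
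- the *link* $(q^+,s_0(q)^-)$ of type $0$;
- the *link* $(q^+,s_1(q)^-)$ of type $1$.

All capacities are unit. All balances and costs are zero.

The network has $2k^3$ nodes and $3k^3$ arcs, and every feasible flow is optimal. A link passes to the next layer exactly when it enters a diagonal cell.

Fix $\sigma\in\{0,1\}^{\mathbb Z_k}$. A link leaving a cell of layer $j$ is *active* if its type is $\sigma_j$, and *inactive* otherwise. Both nodes of the cell $(j,a,b)$ receive the *height* $a$ if $\sigma_j=0$, and the height $b$ if $\sigma_j=1$.

**Lemma 3.2.** *Inner arcs and active links preserve the height, and each inactive link raises it by $1$ modulo $k$. For every $i\in\mathbb Z_k$, the inner arcs and active links of height $i$ form a single directed cycle $R_i(\sigma)$. This cycle contains a link out of a cell of every layer.*

**Proof.** Consider a link leaving a cell of layer $j$. Its head lies in layer $j$ or in a diagonal cell, and the height of a diagonal cell does not depend on $\sigma$. In both cases, the heights of both ends can be computed by the rule for layer $j$. The active link leaves the relevant coordinate unchanged, and the inactive link increases it by one.

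Starting at $(j,i,i)$, the active links increase the other coordinate. They visit all $k$ cells of height $i$ in layer $j$ and then enter $(j+1,i,i)$. After $k$ layers, they return to the start. ∎

The rings $R_i(\sigma)$ are node-disjoint. Hence, for every $\eta\in\{0,1\}^{\mathbb Z_k}$,
$$f^{\sigma,\eta}=\sum_{i\in\mathbb Z_k}\eta_i\,\chi(R_i(\sigma))$$
is a feasible flow.

**Lemma 3.3.** *A cycle $C$ of $D_k$ is available at $f^{\sigma,\eta}$ for at most $\tfrac32\,2^k$ of the $4^k$ pairs $(\sigma,\eta)$.*

**Proof.** We divide the pairs for which $C$ is available into two classes.

*Case 1: $C$ contains no link that is inactive for $\sigma$.* Then $C$ is a ring $R_i(\sigma)$, traversed in one of its two directions. The types of its links determine $\sigma$, and its direction determines $\eta_i$. This case accounts for at most $2^{k-1}$ pairs.

*Case 2: $C$ contains an inactive link.* Inactive links carry no flow, so $C$ traverses all of them forwards. Along $C$, the height therefore increases by one at each inactive link and is constant otherwise. Since $C$ is closed, it enters every height $i$ through an inactive link.

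That link ends at a node of the form $q^-$. The next inactive link on $C$ starts at a node of the form $r^+$. Between the two, $C$ must use an arc of $R_i(\sigma)$. It traverses this arc forwards if $\eta_i=0$ and backwards if $\eta_i=1$. So $C$ and $\sigma$ determine $\eta$, and this case accounts for at most $2^k$ pairs. ∎

**Theorem 3.4.** *Every set of moves that connects the minimum cost flows of $D_k$ has at least $2^k/3$ members. For $m=3k^3$, this is $2^{\Omega(m^{1/3})}$.*

**Proof.** Let $\mathcal M$ be such a set. For each $z\in\mathcal M\cup(-\mathcal M)$, fix one cycle $C_z$ of a decomposition of $z$ as in Property 2.1.

There is more than one flow, so for each pair $(\sigma,\eta)$ some $f^{\sigma,\eta}+z$ is feasible. Then $C_z$ is available at $f^{\sigma,\eta}$. Lemma 3.3 gives
$$2|\mathcal M|\cdot\tfrac32\,2^k\ge4^k .\qquad ∎$$

The proof shows that any smaller set leaves some optimal flow without a single feasible move.

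**Corollary 3.5.** *For every $k\ge2$, there is a cubic bipartite graph with $k^3$ nodes on each side whose perfect matchings cannot be connected by fewer than $2^k/3$ moves.*

**Proof.** The maps $s_0,s_1$ are permutations, and the cells $q,s_0(q),s_1(q)$ are distinct. The graph underlying $D_k$ is therefore simple, cubic and bipartite.

Replace the value $f_a$ by $1-f_a$ on every inner arc. Flow conservation then says that the three values at each node add up to one. This is an affine bijection between flows and perfect matchings, and it maps moves to moves. ∎

Equivalently, the bound holds for $k^3\times k^3$ tables with unit margins and three admissible cells in each row and column. It also holds for the optimal solutions of an assignment problem with costs in $\{0,1\}$.

## 4 Bounds on the number of locally optimal flows

Consider a family of locally optimal flows and its average. Some member costs more than the average, so the difference between them is a circulation of negative cost. If this circulation crosses every cut heavily, we can write it as a combination of short cycles, one of which improves that member. Hence there must be a cut on which the family hardly varies. Recording the flow on such a cut is cheap, and it separates the network into two parts.

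The decomposition into short cycles has to be exact. Since costs are arbitrary, even a small remainder could carry all of the negative cost.

**Definition 4.1.** Let $G=(U,E)$ be a directed multigraph without loops, with $|U|\ge2$ and positive integer node weights $d_v$ satisfying $d(U)\le N$. Let $0<\varphi\le1$. A circulation $y\colon E\to\mathbb R_{>0}$ is *$\varphi$-expanding* if
$$y(\delta^+(v))\le d_v\quad(v\in U),\qquad y(\delta^+(S))\ge\varphi\min\{d(S),d(U\setminus S)\}\quad(S\subseteq U).$$
Here $\delta^+(S)$ is the set of arcs leaving $S$.

The next lemma is a version of the theorem of Leighton and Rao [12] on routing along short paths. The appendix proves the form that we need.

**Lemma 4.2.** *Let $y$ be $\varphi$-expanding. There are positive integers $h=O(\varphi^{-1}\log N)$ and $\kappa=O(\varphi^{-1}\log^2N)$, and for all $u,v\in U$ a random directed walk $P_{uv}$ from $u$ to $v$ with at most $h$ arcs, such that*
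$$z_e:=\sum_{u,v\in U}\frac{d_ud_v}{d(U)}\,\mathbb E[\text{number of times }P_{uv}\text{ uses }e]\le\kappa\,y_e\qquad(e\in E).$$

We now cut the circulation into short walks and close them with the walks of Lemma 4.2. To obtain exactly $y$, we set aside the flow needed for closing before we cut.

**Lemma 4.3.** *There is an absolute constant $\gamma$ such that every $\varphi$-expanding circulation is a nonnegative combination of directed cycles with at most $\gamma\varphi^{-1}\log^2N$ arcs each.*

**Proof.** In the routing of Lemma 4.2, each node $v$ is the source of $d_v$ units and the sink of $d_v$ units. So $z$ is a circulation. Put $T=2\kappa$ and
$$y'=y-\tfrac2T\,z .$$
Then $y'$ is a circulation with $0\le y'\le y$.

Consider the Markov chain on $U$ that leaves $v$ along the arc $e$ with probability $y'_e/d_v$, and stays at $v$ with the remaining probability. Since $y'$ is a circulation, the distribution $\pi_v=d_v/d(U)$ is stationary.

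Draw $u$ from $\pi$ and run the chain for $T$ steps, ending at $v$. Draw $r$ from $\pi$ independently. Return to $u$ along independent samples of $P_{vr}$ and $P_{ru}$. The result is a closed walk with at most $T+2h$ arcs.

Each of the pairs $(v,r)$ and $(r,u)$ has distribution $\pi\times\pi$. The expected number of times that the closed walk uses $e$ is therefore
$$\frac{Ty'_e+2z_e}{d(U)}=\frac{T}{d(U)}\,y_e .$$
Thus $y$ is a nonnegative combination of closed walks with at most $T+2h=O(\varphi^{-1}\log^2N)$ arcs. Each of them splits into directed cycles. ∎

We return to the network $D$. Arcs that have the same value in all feasible flows lie on no available cycle. We delete them, adjust the balances, and delete isolated nodes. Now $d_v\ge1$ for all $v$.

Let $\alpha_a$ and $\beta_a$ be the smallest and largest values of the arc $a$ on $\mathcal X$. We represent $a$ by $\beta_a-\alpha_a$ parallel *copies* $(a,1),(a,2),\dots$, each of cost $\hat c_a$. A flow $f$ is encoded by the bits
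$$x_{(a,i)}(f)=[\,f_a\ge\alpha_a+i\,].$$
The encodings of $f$ and $g$ differ on exactly $|f_a-g_a|$ copies of $a$. Since $\beta_a-\alpha_a\le N$, the number $m'$ of copies is at most $mN$.

For a nonempty family $\mathcal G\subseteq\mathcal X$ and a copy $e$, put
$$p_e=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}x_e(g),\qquad w_e=\min\{p_e,1-p_e\}.$$
For disjoint node sets $S,S'$, let $w(S,S')$ be the total weight of the copies between them, in either direction. A node set $U$ is *closed* for $\mathcal G$ if all members of $\mathcal G$ agree on all arcs with exactly one end in $U$.

Fix $L\ge1$ and set
$$\varphi=\frac{\gamma\log^2N}{L}.$$

**Lemma 4.4.** *Let $\mathcal G$ be a nonempty family of $L$-locally optimal flows. Let $U$ be closed for $\mathcal G$, with $|U|\ge2$. Then there is a nonempty set $S\subset U$ with*
$$d(S)\le d(U)/2\qquad\text{and}\qquad w(S,U\setminus S)\le2\varphi\,d(S).$$

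**Proof.** For every $f\in\mathcal G$, we have $|p_e-x_e(f)|\ge w_e$. Averaging the inequality that defines $d_v$ over $g\in\mathcal G$ gives
$$\sum_{e\text{ incident with }v}|p_e-x_e(f)|\le2d_v .\tag{1}$$
If $\varphi\ge1$, we can therefore take for $S$ a single node of $U$ of least weight. The same choice works if all members of $\mathcal G$ agree on the arcs inside $U$.

Assume now that $\varphi<1$, that two members differ inside $U$, and that no set $S$ as claimed exists. By the choice of $\hat c$, those two members have different perturbed costs on the arcs inside $U$. Choose $f\in\mathcal G$ whose perturbed cost on these arcs exceeds the average over $\mathcal G$.

The vector $p-x(f)$ satisfies flow conservation with zero balances. Since $U$ is closed, it vanishes on the copies with exactly one end in $U$. Its restriction to the copies inside $U$ is thus a circulation, and this circulation has negative cost.

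Delete the copies on which it vanishes. Reverse those on which it is negative, and negate their costs. We obtain a positive circulation $y_e=|p_e-x_e(f)|$ of negative cost. By (1), $y(\delta^+(v))\le d_v$. A circulation sends equal amounts in both directions across a cut, so for every $S\subseteq U$,
$$y(\delta^+(S))\ge\tfrac12\,w(S,U\setminus S)\ge\varphi\min\{d(S),d(U\setminus S)\}.$$
Hence $y$ is $\varphi$-expanding. By Lemma 4.3, its support contains a directed cycle of negative cost with at most $L$ arcs.

A cycle containing two copies of the same arc consists of just these two and has cost zero. So our cycle uses copies of distinct arcs and corresponds to a cycle $C$ of $D$. If it uses a copy $e$ of $a$ forwards, then $x_e(f)=0$ and $f_a<u_a$. If it uses $e$ backwards, then $x_e(f)=1$ and $f_a>l_a$. Thus $C$ improves $f$, a contradiction. ∎

We apply the lemma recursively and charge each cut to its lighter side, as in the analysis of recursive clustering [9]. Between two cuts, we condition on the flow across the first, so the weights $w$ change as the recursion proceeds.

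**Theorem 4.5.** *For every network, every cost and every integer $L\ge1$, the number $F_L$ of $L$-locally optimal flows satisfies*
$$\log F_L\le1+\frac{2\gamma\,N\log^3N\,\log(2mN)}{L}.$$

**Proof.** Put $\theta=1/(2m')$ and $\Lambda=\log(2m')$. By Gibbs' inequality, a random bit whose rarer value has probability $w$ has entropy at most
$$w\log\frac1\theta+(1-w)\log\frac1{1-\theta}\le\Lambda w+\frac1{m'} .\tag{2}$$
Here we used $-\log(1-\theta)\le2\theta$ for $\theta\le1/2$.

For a partition $\mathcal U$ of $V$, let $\iota(\mathcal U)$ be the number of copies with both ends in the same part, and put
$$\Phi(\mathcal U)=2\varphi\Lambda\sum_{U\in\mathcal U}d(U)\log d(U)+\frac{\iota(\mathcal U)}{m'} .$$
We claim that $\log|\mathcal G|\le\Phi(\mathcal U)$ whenever $\mathcal G$ is a nonempty family of $L$-locally optimal flows for which all parts of $\mathcal U$ are closed. We use downward induction on the number of parts.

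If all parts are single nodes, then $|\mathcal G|=1$ and the claim holds. Otherwise, take a part $U$ with at least two nodes and a set $S$ from Lemma 4.4. Let $\mathcal U'$ arise by splitting $U$ into $S$ and $U\setminus S$. Let $B$ be the set of copies between these two sets.

Draw $g$ uniformly from $\mathcal G$ and let $Z=(x_e(g))_{e\in B}$. By (2) and subadditivity, the entropy of $Z$ satisfies
$$H(Z)\le2\varphi\Lambda\,d(S)+\frac{|B|}{m'}\le\Phi(\mathcal U)-\Phi(\mathcal U').$$
The second inequality holds because $\log d(U)-\log d(S)\ge1$.

Given the value of $Z$, the flow $g$ is uniform on a subfamily for which all parts of $\mathcal U'$ are closed. By induction,
$$\log|\mathcal G|=H(Z)+H(g\mid Z)\le H(Z)+\Phi(\mathcal U')\le\Phi(\mathcal U).$$
The theorem is the claim for the family of all $L$-locally optimal flows and $\mathcal U=\{V\}$. ∎

The order $N/L$ in the exponent cannot be reduced. Take $r$ disjoint directed cycles, each with $L+1$ arcs of unit capacity, and zero balances. Then $N=m=r(L+1)$, and all $2^{N/(L+1)}$ flows are $L$-locally optimal.

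**Corollary 4.6.** *Join two feasible flows if they differ by one unit along a cycle with at most $L$ arcs. The resulting graph has at most $2^{1+O(N\log^3N\log(mN)/L)}$ connected components.*

**Proof.** The best flow of each component is $L$-locally optimal. ∎

## 5 A fixed list for all optimal flows and the $K$ best flows

Short cycles improve every flow that is not locally optimal. By Theorem 4.5, the remaining flows are few enough to be given one cycle each.

**Theorem 5.1.** *For every network and every cost, there is a test set $\mathcal T$ with*
$$|\mathcal T|\le2^{O(\sqrt N\,\log^{3/2}N\,\log(mN))}.$$
*It connects the $K$ best flows for every $K$. In particular, it connects the set of minimum cost flows and the set of all feasible flows.*

**Proof.** Put $L=\lceil\sqrt N\log^{3/2}N\rceil$. Let $\mathcal T$ contain all cycles with at most $L$ arcs. There are at most $(2m+1)^L$ of them.

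By Property 2.1, every flow except the best one is improved by some cycle. Add one such cycle for each $L$-locally optimal flow other than the best. Then $\mathcal T$ is a test set, and
$$|\mathcal T|\le(2m+1)^L+F_L .$$
Theorem 4.5 gives the stated size.

Starting from one of the $K$ best flows, apply improving members of $\mathcal T$ for as long as possible. This sequence stays among the $K$ best flows and ends at the best one. ∎

**Corollary 5.2.** *Let $\mu(m)$ be the least number such that the minimum cost flows of every unit capacity network with at most $m$ arcs can be connected by at most $\mu(m)$ moves. Then*
$$2^{\Omega(m^{1/3})}\le\mu(m)\le2^{O(\sqrt m\,\log^{5/2}m)} .$$
*The same bounds hold for the worst-case size of a smallest test set. With $n$ in place of $m$, they hold for $n\times n$ assignment problems.*

**Proof.** The upper bounds follow from Theorem 5.1 and Property 2.4. The lower bounds follow from Theorem 3.4 and Corollary 3.5, since every test set connects the optimal flows. If $n$ is not a cube, add disjoint edges to the graph of Corollary 3.5. ∎

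### 5.1 Remarks

*The list must depend on the balances.* Consider a transportation problem on a bipartite graph with a chordless cycle $C$. Give supply or demand one to the nodes of $C$, and zero to all other nodes. There are exactly two feasible flows, and they differ by $\pm\chi(C)$. A list that works for all such balances must therefore contain every chordless cycle, as is known from [2]. A ring of four-cycles, glued at opposite nodes, has $2^{\Omega(m)}$ chordless cycles.

*A test set must depend on the cost.* Take a directed cycle on $r\ge3$ nodes and double each arc. Use unit capacities and zero balances. For any of the $2^r$ directed cycles $C$, assign cost $-1$ to the arcs of $C$ and cost $r$ to the others. Then $C$ is the only cycle that improves the zero flow.

*The lower bound relies on feasibility of the intermediate flows.* Allowing slightly infeasible steps is a known device for contingency tables [3]. If the bounds may be violated by one unit, the cycles induced by a spanning forest suffice to connect all feasible flows.

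To see this, let $C$ be available at $f$. Add the induced cycles of the non-forest arcs of $C$, in the order and direction in which $C$ traverses these arcs. Each partial sum is the incidence vector of a segment of $C$ plus that of a forest path. Adding the segment to $f$ respects all bounds, and the forest path changes each value by at most one.

## 6 Conclusion

No list of polynomially many moves can connect the minimum cost flows of every network, even when the list is chosen for the instance. Methods that find their cycles anew in each residual graph, such as that of [11], are not subject to this bound. For unit capacities, $2^{O(\sqrt m\log^{5/2}m)}$ cycles always suffice, although a list for all balances may need $2^{\Omega(m)}$. The upper bound rests on a count of locally optimal flows whose exponent is tight up to logarithmic factors.

Three questions remain open. The first is the true exponent in Corollary 5.2, between $1/3$ and $1/2$. The second is whether a bound subexponential in $m$ holds for arbitrary capacities, since ours depends on their magnitude. The third is whether a test set as in Theorem 5.1 can be computed in comparable time.

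## Appendix: Proof of Lemma 4.2

We use duality and region growing, following the method of Leighton and Rao [12]. Put
$$\Delta=d(U),\qquad t=\lceil12\ln(3N)/\varphi\rceil,\qquad q=\lceil\log N\rceil+3,$$
and let $h=2t$ and $\kappa=4t(1+8q)$.

Let $\ell\colon E\to\mathbb R_{\ge0}$ be nonzero, and put $W=\sum_ey_e\ell_e>0$. We will find walks $Q_{uv}$ from $u$ to $v$, each with at most $h$ arcs, such that
$$\sum_{u,v}\frac{d_ud_v}{\Delta}\,\ell(Q_{uv})\le\kappa W.\tag{3}$$
This suffices. The vectors $z$ arising from random walks with at most $h$ arcs then form a nonempty polytope. If it were disjoint from $\{z:z\le\kappa y\}$, a separating hyperplane would give a nonzero $\ell\ge0$ that contradicts (3).

For $\lambda>0$, measure distances with the arc lengths $\ell_e+\lambda$. Call $v$ *out-bad* if the nodes at distance at most $t\lambda$ from $v$ have total weight at most $\Delta/2$. Define *in-bad* in the same way, using distances to $v$. A node is *good for $\lambda$* if it is neither out-bad nor in-bad. A node that is good for $\lambda$ is good for every larger value.

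**Claim.** *The nodes that are not good for $\lambda$ have total weight at most $4W/\lambda$.*

Reversing all arcs preserves Definition 4.1. It is therefore enough to bound the weight of the out-bad nodes by $2W/\lambda$. We may assume $W<\lambda\Delta/2$, as the bound is trivial otherwise.

Start with $R=\emptyset$. While $d(R)\le\Delta/4$ and some out-bad node $v$ lies outside $R$, we add to $R$ a ball around $v$, chosen as follows.

For $0\le\rho\le t\lambda$, let $B(\rho)$ be the set of nodes at distance at most $\rho$ from $v$ in $G-R$. Since $v$ is out-bad, $d(B(\rho))\le\Delta/2$. Let $b(\rho)$ be the $y$-weight of the arcs of $G-R$ leaving $B(\rho)$, and put
$$\operatorname{vol}(\rho)=\lambda+\int_0^\rho b(s)\,ds .$$
An arc $e$ leaves the ball for an interval of radii of length at most $\ell_e+\lambda$. Write $W(B)$ for the sum of $y_e\ell_e$ over the arcs with tail in $B$. Then
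$$\operatorname{vol}(\rho)\le\lambda+W(B(\rho))+\lambda\,d(B(\rho))\le W(B(\rho))+2\lambda\,d(B(\rho))<3\lambda N .$$

If $b(\rho)>\frac{\varphi}{12\lambda}\operatorname{vol}(\rho)$ held for all $\rho\le t\lambda$, we would obtain
$$\operatorname{vol}(t\lambda)\ge\lambda e^{t\varphi/12}\ge3\lambda N,$$
a contradiction. Hence some ball $B=B(\rho)$ satisfies
$$b(\rho)\le\frac{\varphi}{12}\Bigl(\frac{W(B)}{\lambda}+2d(B)\Bigr).$$
This is the ball that we add to $R$.

When the process stops, we have $d(R)\le3\Delta/4$, and so $\min\{d(R),d(U\setminus R)\}\ge d(R)/3$. Every arc leaving $R$ was counted in $b(\rho)$ for the ball containing its tail. The balls are disjoint, and therefore
$$\frac{\varphi}{3}\,d(R)\le y(\delta^+(R))\le\frac{\varphi}{12}\Bigl(\frac W\lambda+2d(R)\Bigr).$$
It follows that $d(R)\le W/(2\lambda)<\Delta/4$. So the process stopped because $R$ contains every out-bad node. This proves the claim.

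Now put $\lambda_i=2^iW/\Delta$ for $0\le i\le q$. The nodes that are not good for $\lambda_q$ have weight at most $4\Delta/2^q<1$, so there are none. Let $\lambda(v)$ be the least $\lambda_i$ for which $v$ is good. By the claim,
$$\sum_vd_v\,\lambda(v)\le\Delta\lambda_0+\sum_{i=1}^q\lambda_i\,\frac{4W}{\lambda_{i-1}}=(1+8q)\,W .$$

Given $u$ and $v$, put $\lambda=\max\{\lambda(u),\lambda(v)\}$. The ball of radius $t\lambda$ out of $u$ and the ball of radius $t\lambda$ into $v$ both have weight greater than $\Delta/2$, so they meet. This gives a walk $Q_{uv}$ of length at most $2t\lambda$ with respect to the lengths $\ell_e+\lambda$. It has at most $2t=h$ arcs, and
$$\ell(Q_{uv})\le2t\bigl(\lambda(u)+\lambda(v)\bigr).$$
Summing with the weights $d_ud_v/\Delta$ gives at most $4t(1+8q)W=\kappa W$, which is (3). ∎

## References

[1] R. K. Ahuja, T. L. Magnanti and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

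[2] S. Aoki and A. Takemura. Markov chain Monte Carlo exact tests for incomplete two-way contingency tables. *Journal of Statistical Computation and Simulation* 75, 2005.

[3] F. Bunea and J. Besag. MCMC in $I\times J\times K$ contingency tables. *Fields Institute Communications* 26, 2000.

[4] Y. Chen, I. H. Dinwoodie and R. Yoshida. Markov chains, quotient ideals and connectivity with positive margins. In *Algebraic and Geometric Methods in Statistics*. Cambridge University Press, 2010.

[5] P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics* 26, 1998.

[6] S. Felsner. Lattice structures from planar graphs. *Electronic Journal of Combinatorics* 11, 2004.

[7] J. E. Graver. On the foundations of linear and integer linear programming I. *Mathematical Programming* 9, 1975.

[8] H. W. Hamacher. A note on $K$ best network flows. *Annals of Operations Research* 57, 1995.

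[9] R. Kannan, S. Vempala and A. Vetta. On clusterings: good, bad and spectral. *Journal of the ACM* 51, 2004.

[10] S. Khuller, J. Naor and P. Klein. The lattice structure of flow in planar graphs. *SIAM Journal on Discrete Mathematics* 6, 1993.

[11] D. Könen, D. Schmidt and C. Spisla. Finding all minimum cost flows and a faster algorithm for the $K$ best flow problem. arXiv:2105.10225, 2021.

[12] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM* 46, 1999.

[13] J. Propp. Lattice structure for orientations of graphs. arXiv:math/0209005.

[14] F. Rapallo and R. Yoshida. Markov bases and subbases for bounded contingency tables. arXiv:0905.4841, 2009.

[15] R. R. Thomas and R. Weismantel. Truncated Gröbner bases for integer programming. *Applicable Algebra in Engineering, Communication and Computing* 8, 1997.
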